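# A Stretched-exponential Proximity Lower Bound for Discrete 2-convex Functions with Large Scaling Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige and Tardella proved the proximity bound $n(k-1)$, where $n$ is the dimension and $k$ the scaling unit, for discrete 2-convex functions with a locally hereditary orientation. For general integrally convex functions, Moriguchi, Murota, Tamura, and Tardella left the best coefficient of $k-1$ between a quadratic and a superexponential function of $n$. We show that this coefficient is at least $2^{n^c}$ for an absolute constant $c>0$ and all large $n$, even for discrete 2-convex functions on a box. For every large $n$, and every $k$ sufficiently large in terms of $n$, we construct such a function whose $k$-scaling has a strict local minimizer that lies at distance at least $2^{n^c}k$ from every minimizer of the function. Local minimality holds in a neighborhood of radius $n^c$. The proof uses convex integration to obtain discrete 2-convex functions from smooth convex functions whose Hessians are far from 2-convex.

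**Keywords:** Discrete convex functions, integrally convex functions, discrete 2-convexity, scaling, proximity, convex integration

**MSC:** 90C27 · 90C25

## 1. Introduction

A scaling algorithm minimizes a function $f$ on $\mathbb{Z}^n$ by examining it first on a coarse lattice. For an integer $k\ge2$, a point $\hat x$ with $f(\hat x)<+\infty$ is a *$k$-local minimizer* if

$$f(\hat x)\le f(\hat x+kd)\qquad(\forall d\in\{0,\pm1\}^n).\tag{1.1}$$

A proximity theorem for a class of functions provides a coefficient $\beta(n)$ such that, for every $k$ and every such $\hat x$, some minimizer $x^*$ of $f$ satisfies

$$\|x^*-\hat x\|_\infty\le\beta(n)(k-1).\tag{1.2}$$

One can take $\beta(n)=n$ for L$^\natural$-convex and M$^\natural$-convex functions [9], for discrete midpoint convex functions [7], and for directed discrete midpoint convex functions [13]. Fujishige and Tardella [3] introduced discrete 2-convexity as a common framework for such classes. They obtained $\beta(n)=n$ under an additional assumption, the existence of a locally hereditary orientation [3, Theorem 6.8]. This assumption does not cover M$^\natural$-convex functions, which have the same bound. It is therefore natural to ask whether discrete 2-convexity alone gives a linear, or at least a polynomial, coefficient.

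The same question arises for the larger class of integrally convex functions of Favati and Tardella [2]. Moriguchi, Murota, Tamura, and Tardella proved (1.2) for this class with $\beta(n)=(n+1)!/2^{n-1}$ [6, Theorem 5.1]. Using an example from [10], they showed that $\beta(n)\ge(n-2)^2/4$ is necessary for even $n$ [6, Example 4.5]; see also the survey [11]. We know of no better lower bound in the literature.

In this paper we answer both questions in the negative. Any coefficient that is valid for all discrete 2-convex functions and all $k$ satisfies

$$\beta(n)\ge2^{n^c}\tag{1.3}$$

for large $n$, where $c>0$ is an absolute constant. In particular, it is not even quasi-polynomial. Our examples require $k$ to be sufficiently large in terms of $n$.

It is easy to write down a *smooth* convex function with a long narrow valley that no short step on the coarse lattice enters. Sampling it on a fine grid does not give a discrete 2-convex function, because its Hessian is nearly flat in an inadmissible direction. We repair the Hessian at every point by adding rapid oscillations that barely change the values of the function. Each round of oscillations either makes a group of coordinates cheaper to move together, or makes the valley direction stiffer at the cost of a harmless positive semidefinite term. A potential function shows that finitely many rounds suffice.

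Adding rapid oscillations is the basic idea of convex integration, due to Nash [12] and Gromov [4]. Its version for laminates (see Müller and Šverák [8]) gives a differential inclusion almost everywhere. We need the inclusion everywhere, including the transition layers, and Section 4 obtains this directly with the help of one auxiliary variable.

Section 2 fixes notation. Section 3 relates discrete 2-convexity to quadratic forms. Section 4 introduces the forms that oscillations can repair, which we call relaxable. Section 5 proves that a large family of forms is relaxable, and Section 6 derives (1.3). Section 7 discusses what remains open.

## 2. Definitions

Put $[n]=\{1,\dots,n\}$. We write $\chi_A$ for the characteristic vector of $A\subseteq[n]$, $\chi_i$ for $\chi_{\{i\}}$, and $\mathbf 1$ for $\chi_{[n]}$. For $b\in\mathbb{R}^n$ put $b(A)=\sum_{i\in A}b_i$. Real and integer boxes are denoted by $[x,y]_{\mathbb R}$ and $[x,y]_{\mathbb Z}$. Logarithms are natural unless a base is shown.

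### 2.1. Discrete 2-convexity

For $z\in\mathbb{R}^n$ let $N(z)=\{x\in\mathbb{Z}^n\mid\|x-z\|_\infty<1\}$. Consider $f:\mathbb{Z}^n\to\mathbb{R}\cup\{+\infty\}$ with nonempty $\mathrm{dom}(f)=\{x\mid f(x)<+\infty\}$. It is *discrete 2-convex* [3] if, whenever $x,y\in\mathrm{dom}(f)$ and $\|x-y\|_\infty\ge2$, there are $x',y'\in N(\frac12(x+y))$ with

$$x'+y'=x+y,\qquad f(x)+f(y)\ge f(x')+f(y').\tag{2.1}$$

Every discrete 2-convex function is integrally convex [3, Section 3].

### 2.2. Quadratic forms

A *form* is a real quadratic form. We identify it with its symmetric matrix, and $\langle E,E'\rangle$ and $\|E\|$ denote the Frobenius inner product and norm. A Hessian $\nabla^2F(x)$ is regarded as a form.

A function is *smooth on* a compact set if it is $C^\infty$ in a neighborhood of that set. It is *periodic* if it is invariant under translations by some lattice of full rank.

## 3. Quadratic Forms and Discrete 2-convexity

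### 3.1. Sampling a smooth function

For $y\in\mathbb{Z}^n$ put $C(y)=(y+2\mathbb{Z}^n)\cap\{0,\pm1\}^n$. Let $\mathcal G_0$ be the set of positive definite forms $P$ on $\mathbb{R}^n$ such that

$$P(y)>\min\{P(y')\mid y'\in C(y)\}\qquad(y\in\mathbb{Z}^n,\ \|y\|_\infty\ge2).\tag{3.1}$$

Equivalently, all minimizers of $P$ on each coset of $2\mathbb{Z}^n$ belong to $\{0,\pm1\}^n$. Such coset minima are classical in Voronoi's theory, and (3.1) is closely related to the compact lattice bases of [5].

If the eigenvalues of $P$ lie in $[\alpha_1,\alpha_2]$ with $\alpha_1>0$, then (3.1) holds automatically for $\|y\|_2^2>n\alpha_2/\alpha_1$. Locally only finitely many strict inequalities remain, so $\mathcal G_0$ is open.

**Lemma 3.1:** *Let $F$ be smooth on $X=[z,z+M\mathbf 1]_{\mathbb R}$, and suppose that $\nabla^2F(x)\in\mathcal G_0$ for all $x\in X$. For $\varepsilon>0$ define $f$ on $\mathbb{Z}^n$ by $f(x)=F(z+\varepsilon x)$ if $z+\varepsilon x\in X$, and $f(x)=+\infty$ otherwise. Then $f$ is discrete 2-convex for all sufficiently small $\varepsilon$.*

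*Proof.* Take $x^1,x^2\in\mathrm{dom}(f)$ such that $y=x^1-x^2$ has $\|y\|_\infty\ge2$, and put $p=z+\frac\varepsilon2(x^1+x^2)$. For $y'\in C(y)$ the two points $\frac12(x^1+x^2\pm y')$ lie in $\mathrm{dom}(f)\cap N(\frac12(x^1+x^2))$. For $e\in\{y\}\cup C(y)$ put

$$D(e)=4\varepsilon^{-2}\bigl(F(p+\tfrac\varepsilon2e)+F(p-\tfrac\varepsilon2e)-2F(p)\bigr).$$

It suffices to find $y'\in C(y)$ with $D(y')\le D(y)$.

By Taylor's formula, $D(e)$ is a weighted average of the values at $e$ of the Hessians along the segment joining $p\pm\frac\varepsilon2e$. Let all Hessians on $X$ have eigenvalues in $[\alpha_1,\alpha_2]$, where $\alpha_1>0$. If $\|y\|_2^2>n\alpha_2/\alpha_1$, any $y'$ works. For the finitely many other $y$, inequality (3.1) holds for $P=\nabla^2F(p)$ with a positive margin independent of $p\in X$. Since $D(e)-\nabla^2F(p)(e)\to0$ uniformly as $\varepsilon\to0$, the claim follows. □

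### 3.2. An auxiliary variable

We now consider forms $Q(\lambda,x)$ on $\mathbb{R}\times\mathbb{R}^n$. For positive definite $Q$ put $Q^\flat(x)=\min_{\lambda\in\mathbb R}Q(\lambda,x)$. Define

$$\begin{aligned}\mathcal D&=\{Q\mid Q(0,\cdot)\in\mathcal G_0\},\\ \mathcal G&=\{Q\in\mathcal D\mid Q\text{ is positive definite and }(Q+t\lambda^2)^\flat\in\mathcal G_0\text{ for all }t\ge0\}.\end{aligned}$$

If $Q=a\lambda^2-2\lambda\langle b,x\rangle+P(x)$, then $Q\in\mathcal G$ exactly when $a>0$ and $P-\tau\langle b,x\rangle^2/a\in\mathcal G_0$ for all $\tau\in[0,1]$. This gives the following facts.

**(G1)** The sets $\mathcal G\subseteq\mathcal D$ are open. Both are closed under multiplication by positive numbers and under addition of $t\lambda^2$ with $t\ge0$.

**(G2)** For every compact $\mathcal K\subseteq\mathcal D$ there is $t\ge0$ with $\mathcal K+t\lambda^2\subseteq\mathcal G$.

### 3.3. Block forms

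An *$(m,\mu)$-block form*, where $\mu>0$, is a form

$$B(x)=\sum_id_ix_i^2+\sum_{i<j}c_{ij}(x_i-x_j)^2\qquad(d_i\ge\mu,\ c_{ij}\ge0)$$

for which $[n]$ has a partition into blocks of size at most $m$, with $c_{ij}=0$ between different blocks. Such a form is L$^\natural$-convex. The next lemma shows that one may add to it any positive semidefinite form with a sufficiently small diagonal. The proof uses the standard balancing of vectors by random signs (see [1]).

**Lemma 3.2:** *Let*

$$Q(\lambda,x)=B(x)+S(\lambda,x)+a\lambda^2-2\lambda\langle b,x\rangle,$$

*where $B$ is an $(m,\mu)$-block form and $S$ is positive semidefinite with $S(0,\chi_i)\le\sigma$ for all $i$.*

(a) *If $\sigma\sqrt{mn}\le\mu/4$, then $Q\in\mathcal D$.*

(b) *Suppose that $a>0$, and put $\Delta=\sigma mn+\|b\|_1^2/a$. Then $Q\in\mathcal G$ provided that*

$$\sqrt{\sigma\Delta}+2\|b\|_\infty\sqrt{\Delta/a}\le\mu/4.\tag{3.2}$$

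*Proof.* Assume (3.2). It implies $\|b\|_2^2/a\le\|b\|_\infty\|b\|_1/a<\mu$, so $Q$ is positive definite. It also implies the hypothesis of (a).

Let $(\lambda,y)$ minimize $Q$ over real $\lambda$ and $y$ in a fixed coset of $2\mathbb{Z}^n$. Suppose that $Y=\|y\|_\infty\ge2$. Multiply the restrictions of $y$ to the blocks by independent random signs. The resulting $y'$ lies in the same coset and has $B(y')=B(y)$. The expectation of $S(0,y')$ is at most $\sigma Y^2$ times the sum of the squared block sizes, hence at most $\sigma mnY^2$. Since $Q(\lambda,y)\le Q(0,y')$, we obtain

$$S(\lambda,y)+a\bigl(|\lambda|-Y\|b\|_1/a\bigr)^2\le\Delta Y^2.$$

Thus $S(\lambda,y)\le\Delta Y^2$ and $|\lambda|\le2Y\sqrt{\Delta/a}$. By the Cauchy–Schwarz inequality for $S$ and by (3.2),

$$\Bigl|\tfrac12\tfrac{\partial}{\partial x_i}(Q-B)(\lambda,y)\Bigr|\le\sqrt{\sigma S(\lambda,y)}+|b_i\lambda|\le\mu Y/4\qquad(i\in[n]).$$

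Changing the sign of $(\lambda,y)$ if necessary, choose a block $U$ for which $J=\{i\in U\mid y_i=Y\}$ is nonempty. Replace $y$ by $y-2\chi_J$. No difference $|y_i-y_j|$ inside a block increases, so $B$ decreases by at least $4\mu(Y-1)|J|\ge2\mu Y|J|$. The form $Q-B$ increases by at most $\mu Y|J|+4\sigma|J|^2\le\mu(Y+1)|J|$. Hence $Q$ strictly decreases, a contradiction. This proves $Q^\flat\in\mathcal G_0$.

The same argument with $\lambda$ fixed at $0$ and $\Delta=\sigma mn$ proves (a). Finally, (3.2) remains true when $a$ increases, which completes the proof of (b). □

## 4. Relaxable Forms

### 4.1. Repairing a Hessian by oscillations

Call a set $\mathcal U$ of forms *admissible* if it is open, satisfies $\mathcal G\subseteq\mathcal U\subseteq\mathcal D$, and is closed under addition of $t\lambda^2$ with $t\ge0$. Let $\mathcal U^+$ consist of the forms $Q$ for which some smooth periodic function $\eta$ on $\mathbb{R}^{1+n}$ satisfies

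$$Q+\nabla^2\eta(v)\in\mathcal U,\qquad Q+\tau\nabla^2\eta(v)\in\mathcal D\qquad(v\in\mathbb{R}^{1+n},\ \tau\in[0,1]).\tag{4.1}$$

Since $\nabla^2\eta$ has compact range, $\mathcal U^+$ is admissible. It contains $\mathcal U$. Put

$$\mathcal R=\mathcal G\cup\mathcal G^+\cup\mathcal G^{++}\cup\cdots,$$

and call the members of $\mathcal R$ *relaxable*. The set $\mathcal R$ is admissible and closed under multiplication by positive numbers. Each compact subset of $\mathcal R$ lies in one member of this increasing union, so $\mathcal R^+=\mathcal R$.

**Theorem 4.1 (Approximation):** *Let $F$ be smooth on a compact set $\Omega\subseteq\mathbb{R}^{1+n}$, with a relaxable Hessian at every point of $\Omega$. Then $F$ is a uniform limit on $\Omega$ of smooth functions whose Hessians belong to $\mathcal G$ at every point of $\Omega$.*

*Proof.* By compactness and induction, it suffices to approximate a function $F$ with Hessians in $\mathcal U^+$ by functions with Hessians in $\mathcal U$, for admissible $\mathcal U$.

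By openness and (G2), we can choose a smooth partition of unity $\varphi_1,\dots,\varphi_J$ near $\Omega$, smooth periodic functions $\eta_1,\dots,\eta_J$, and numbers $\alpha,M>0$ with the following property. For all $v\in\Omega\cap\mathrm{supp}\,\varphi_j$, $v'\in\mathbb{R}^{1+n}$, and $\tau\in[0,1]$,

$$\nabla^2F(v)+\nabla^2\eta_j(v')-\alpha\lambda^2\in\mathcal U,\tag{4.2}$$

$$\nabla^2F(v)+\tau\nabla^2\eta_j(v')+M\lambda^2\in\mathcal U.\tag{4.3}$$

We use the functions $\eta_j$ in alternating thin layers, and add a large multiple of $\lambda^2$ where two layers meet.

For small $\varepsilon_0>0$ there is a smooth function $\zeta$ on $\mathbb R$ of period one with $\zeta''\ge-\alpha/J$ everywhere and $\zeta''\ge M+\alpha$ on $[-\varepsilon_0,\varepsilon_0]$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon_0,\infty)$. Put $\Sigma_j=\varphi_1+\dots+\varphi_j$, with $\Sigma_0=0$, and

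$$\vartheta_j(v,t)=\sum_{l\in\mathbb Z}\vartheta(t-l-\Sigma_{j-1}(v))\,\vartheta(\Sigma_j(v)-t+l).$$

At most one of the $\vartheta_j(v,t)$ is nonzero, and for that index $\varphi_j(v)>0$. Writing $v_0$ for the $\lambda$-coordinate of $v$, define

$$F_\varepsilon(v)=F(v)+\varepsilon^2\sum_{j=1}^J\zeta\bigl(v_0/\varepsilon-\Sigma_j(v)\bigr)+\varepsilon^4\sum_{j=1}^J\vartheta_j(v,v_0/\varepsilon)\,\eta_j(v/\varepsilon^2).$$

Then $F_\varepsilon\to F$ uniformly. With $t=v_0/\varepsilon$ we have, uniformly on $\Omega$,

$$\nabla^2F_\varepsilon(v)=\nabla^2F(v)+\Bigl(\sum_j\zeta''(t-\Sigma_j(v))\Bigr)\lambda^2+\sum_j\vartheta_j(v,t)\nabla^2\eta_j(v/\varepsilon^2)+O(\varepsilon).$$

If $t$ is at distance at least $\varepsilon_0$ from every set $\Sigma_j(v)+\mathbb Z$, then one $\vartheta_j(v,t)$ equals $1$ and the sum in parentheses is at least $-\alpha$. So (4.2) applies. Otherwise that sum is at least $M$, and (4.3) applies. In both cases the right-hand side, without its last term, lies in a compact subset of $\mathcal U$ that does not depend on $\varepsilon$. Hence $\nabla^2F_\varepsilon\in\mathcal U$ on $\Omega$ for small $\varepsilon$. □

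### 4.2. Propagation of nonrelaxability

The following lemma is the only way in which we use the definition of $\mathcal R$ from now on. Its proof is a barrier argument of the kind used for maximum principles.

**Lemma 4.2:** *Let $\xi$ be a linear function of $(\lambda,x)$ that is not a multiple of $\lambda$, and let $0<h\le\delta/4$. Suppose that $Q\notin\mathcal R$ and that $Q-t\xi^2\in\mathcal D$ for all $t\in[-h,\delta]$. Then there is a point $(t,q)$ on the boundary of the rectangle $[-h,\delta]\times[-10\delta,10\delta]$ such that*

$$Q+p\lambda^2+2q\lambda\xi-t\xi^2\notin\mathcal R,\qquad\text{where }\ p=\frac{q^2}{10\delta}-t-\frac{t^2}\delta.\tag{4.4}$$

*Proof.* For arbitrary $p$, denote the form in (4.4) by $Q_{p,q,t}$ and put

$$\Phi(p,q,t)=p+t+\frac{t^2}\delta-\frac{q^2}{10\delta}.$$

Consider the triples with $(t,q)$ in the rectangle, $\Phi\ge0$, and $Q_{p,q,t}\notin\mathcal R$. They form a closed set containing $(0,0,0)$, and this set is bounded by (G2). Choose a triple in it that maximizes $\Phi$. If $(t,q)$ is on the boundary, decrease $p$ until $\Phi=0$. The form stays outside $\mathcal R$, and we are done.

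Suppose that $(t,q)$ is interior. Adding the Hessian of a function $\eta(\lambda,\xi)$ changes $(p,q,t)$ by $(\eta_{\lambda\lambda},\eta_{\lambda\xi},-\eta_{\xi\xi})$. It therefore changes $\Phi$ by $\mathcal L\eta+\mathcal N(\eta)$, where

$$\mathcal L\eta=\eta_{\lambda\lambda}-\frac q{5\delta}\eta_{\lambda\xi}-\Bigl(1+\frac{2t}\delta\Bigr)\eta_{\xi\xi},\qquad\mathcal N(\eta)=\frac1\delta\Bigl(\eta_{\xi\xi}^2-\frac{\eta_{\lambda\xi}^2}{10}\Bigr).$$

We have $|q|/(5\delta)\le2$ and $0<1+2t/\delta\le3$. Hence the polynomial $v^2-\frac q{5\delta}v-(1+\frac{2t}\delta)$ has two distinct real roots $v_1,v_2\in[-3,3]$. Put $\theta_j=\xi+v_j\lambda$. In the coordinates $(\theta_1,\theta_2)$,

$$\mathcal L=-(v_1-v_2)^2\,\partial_{\theta_1}\partial_{\theta_2}.\tag{4.5}$$

Since $v_j^2<10$, we can choose real $A_1,A_2$ so that $\eta_0=A_1\cos\theta_1+A_2\cos\theta_2$ satisfies

$$\mathcal L\eta_0=0,\qquad\mathcal N(\eta_0)=\cos^2\theta_1+\cos^2\theta_2+A_3\cos\theta_1\cos\theta_2$$

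for some constant $A_3$. By (4.5) there is a trigonometric polynomial $\eta_1$ with

$$\mathcal L\eta_1=\tfrac14\cos2\theta_1\cos2\theta_2-A_3\cos\theta_1\cos\theta_2.$$

For $\eta=\varepsilon\eta_0+\varepsilon^2\eta_1$ we get

$$\mathcal L\eta+\mathcal N(\eta)=\varepsilon^2(1+\tfrac12\cos2\theta_1)(1+\tfrac12\cos2\theta_2)+O(\varepsilon^3).$$

For small $\varepsilon$ this is positive everywhere, and the perturbed $(t,q)$ stays in the rectangle. By maximality, every value of $Q_{p,q,t}+\nabla^2\eta$ is relaxable. The second condition of (4.1) also holds, because membership of $Q_{p,q,t}$ in $\mathcal D$ depends only on $t$. Thus $Q_{p,q,t}\in\mathcal R^+=\mathcal R$, a contradiction. □

## 5. A Class of Relaxable Forms

In this section we consider forms

$$Q_0(\lambda,x)=\kappa\lambda^2+\sum_{i\in I}\omega_i(x_i-u_i\lambda)^2+\sum_{i\in[n]}\mu_ix_i^2,\tag{5.1}$$

where $I\subseteq[n]$, all $\mu_i$ are positive, and for a parameter $K$,

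$$\kappa\ge n/K,\qquad0<\omega_i\le1,\quad0<u_i\le2,\quad\mu_i\ge1/K\qquad(i\in I).\tag{5.2}$$

**Example 1:** Let $n$ be even, $I=[n]$, $\kappa=n/K$, $\omega_i=1$, and $\mu_i=1/K$. Let half of the $u_i$ equal $1$ and the others equal $2$. Then $Q_0^\flat(u)\le7n/(2K)$, whereas every $y'\in C(u)$ has

$$Q_0^\flat(y')\ge\tfrac n2\min_\lambda\bigl((1-|\lambda|)^2+4\lambda^2\bigr)=2n/5.$$

So for large $K$, inequality (3.1) fails by a factor of order $K$.

We show that $Q_0$ is nevertheless relaxable once $n$ exceeds a fixed power of $K$. A summand $\mu_ix_i^2$ in a separate variable preserves membership in $\mathcal G_0$, $\mathcal D$, and $\mathcal G$, and hence in $\mathcal R$. We therefore discard the variables outside $I$. Below, $n$ is an upper bound on the number of variables, which is all that Lemma 3.2 needs.

We choose absolute constants in the following order: a small $\varepsilon>0$, a much smaller $\gamma>0$, and a large integer $s$. The constants in $O(\cdot)$ are absolute and do not depend on these three. We assume that $K$ is sufficiently large in terms of them, and that

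$$n\ge K^{200}m,\qquad\text{where }\ m=K^{92(\log s)/\gamma}.\tag{5.3}$$

### 5.1. A potential function

For positive $\omega,b,r$ define

$$u=b/\omega,\qquad\rho=r(1+u^2),\qquad W=bu(1+\rho).$$

Thus $W=\omega\,\ell(u)$ with $\ell(u)=u^2+r(u^2+u^4)$. Also put

$$w=\tfrac12\ell'(u)=u(1+r+2ru^2),\qquad\Gamma=u^2\rho+(w-u)^2.$$

Then

$$\frac{\partial W}{\partial b}=2w,\qquad\frac{\partial W}{\partial\omega}=\Gamma-w^2,\qquad u\rho\le w-u\le2u\rho,\qquad1\le\frac{\Gamma}{u^2\rho(1+\rho)}\le4.\tag{5.4}$$

**Lemma 5.1:** *Suppose that $|v-u|\le4u\rho$, $|\alpha|(1+\rho)\le1/20$, and $|\beta|\le1/20$. To the form $a\lambda^2-2b\lambda x+\omega x^2$ in two variables add*

$$\alpha\omega(x-v\lambda)^2+2\beta b\lambda(x-w\lambda),\tag{5.5}$$

*keeping $r$ fixed. Then $\omega$ is multiplied by $1+\alpha$, $b$ is multiplied by $1+\alpha v/u-\beta$, and $u$ changes by at most $u/3$. The quantity $a-W$ changes by*

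$$\alpha\omega\bigl((v-w)^2-\Gamma\bigr)+O\bigl(\alpha^2\rho\,\omega\Gamma+\beta^2bu(1+\rho)\bigr).\tag{5.6}$$

*Proof.* The increments of $\omega$, $b$, and $a$ are $\alpha\omega$, $\alpha\omega v-\beta b$, and $\alpha\omega v^2-2\beta bw$. By (5.4), the linear part of the increment of $a-W$ is the first term of (5.6). The new ratio $u'$ satisfies

$$u'-u=\frac{\alpha(v-u)-\beta u}{1+\alpha},$$

so $|u'-u|\le u/3$ and $|u'-u|=O(u(|\alpha|\rho+|\beta|))$. The increment of $W$ differs from its linear part by exactly

$$(1+\alpha)\omega\bigl(\ell(u')-\ell(u)-\ell'(u)(u'-u)\bigr).$$

Since $\ell''=O(1+\rho)$ between $u$ and $u'$, we obtain (5.6). □

### 5.2. Configurations

Given a positive vector $b$ and a nonempty index set $V$, put

$$L_V(x)=\frac1{b(V)^2}\sum_{i,j\in V,\ i<j}b_ib_j(x_i-x_j)^2.$$

This form does not change when $b$ is multiplied by a common factor on $V$. For every real $v$,

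$$\Bigl(\sum_{i\in V}b_i(x_i-v\lambda)\Bigr)^2=b(V)\sum_{i\in V}b_i(x_i-v\lambda)^2-b(V)^2L_V(x).\tag{5.7}$$

Put $r_0=1/(40K)$. A *configuration* consists of numbers $g_i\ge0$ and a representation

$$Q=a\lambda^2-2\lambda\langle b,x\rangle+\sum_i(\omega_i+\mu_i)x_i^2+\sum_{V\in\mathcal F}t_VL_V(x)+S(\lambda,x)+E(\lambda,x).\tag{5.8}$$

Here $b_i,\omega_i,t_V>0$ and $\mu_i\ge1/K$. The family $\mathcal F$ is laminar and its members have at least two elements. The form $S$ is positive semidefinite, and $E$ is an error term. The *blocks* are the maximal sets among the members of $\mathcal F$ and the singletons.

Put $r_i=r_0e^{g_i}$, and define $u_i,\rho_i,W_i,w_i,\Gamma_i$ from $(\omega_i,b_i,r_i)$ as in Section 5.1. We require the following conditions.

**(C1)** The numbers $u_i$ and $g_i$ are constant on each block.

**(C2)** The *excess* $a-\sum_iW_i$ is at least $n/(2K)$.

**(C3)** $|V|\le s^{g_i/\gamma}$ whenever $i\in V\in\mathcal F$.

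**(C4)** $\omega_i\le e^{g_i/100}$, $r_i\le2K^{90}$, and $u_i\le K^{21}$.

**(C5)** $S(0,\chi_i)\le g_iK^{33}/n$.

**(C6)** $\|E\|^2\le n^{-6}\sum_ig_i$.

These conditions imply that every block has size at most $m$ and that

$$e^{g_i}\le K^{92},\quad\omega_i\le K,\quad b_i\le K^{22},\quad S(0,\chi_i)\le K^{34}/(2n),\quad\|E\|\le n^{-2}.\tag{5.9}$$

To apply Lemma 3.2 to (5.8), we replace $S$ by the positive semidefinite form $S+E+n^{-2}(\lambda^2+\|x\|_2^2)$, and subtract $n^{-2}$ from $a$ and from each $\mu_i$. This leaves at least half of $a$, and we may use

$$\mu=1/(2K),\qquad\sigma=K^{34}/n.\tag{5.10}$$

A block $U$, with common values $u,\rho,g$, is *active* if

$$b(U)\ge K^{-30},\qquad u\ge K^{-30},\qquad u\rho\le K^{60}.$$

On an active block we have

$$r_i\le K^{90},\qquad u_i\le(K^{60}/r_0)^{1/3}\le K^{21}/2,\qquad w_i\le K^{61}.\tag{5.11}$$

The *type* of an active block is the triple

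$$\bigl(\lfloor\log_2b(U)\rfloor,\ \lfloor(\log u)/(\gamma r_0)\rfloor,\ \lfloor g/\gamma\rfloor\bigr).$$

The number of types is at most $K\log^3K$ times a constant depending on $\gamma$ and $s$, hence at most $K^2$. A configuration is *terminal* if, for each type, the union $Z$ of its blocks has $b(Z)<nK^{-30}$.

**Lemma 5.2:** *The form of a terminal configuration belongs to $\mathcal G$.*

*Proof.* Let $f_1$ be the sum of the $b_i$ with $u_i\rho_i\le K^{60}$, and let $f_2$ be the sum of the remaining $b_i$. The contributions to $f_1$ come from active blocks, blocks with $b(U)<K^{-30}$, and blocks with $u<K^{-30}$. Therefore

$$f_1\le nK^{-28}+nK^{-30}+nK^{-29}=O(nK^{-28}).$$

By (C2) and (5.9), we have $a\ge n/(2K)$, $f_2\le aK^{-60}$, and $f_2\le nK^{22}$. It follows that

$$\|b\|_1/a=O(K^{-27}),\qquad\|b\|_1^2/a=O(nK^{-38}).$$

By (5.3) and (5.10), $\sigma mn\le nK^{-166}$. In Lemma 3.2 we thus have $\sigma\Delta=O(K^{-4})$ and $\Delta/a=O(K^{-54})$. The left-hand side of (3.2) is $O(K^{-2}+K^{22-27})$, which is less than $1/(8K)$. □

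### 5.3. Progress from a nonterminal configuration

The next lemma applies Lemma 4.2 to a group of $s$ similar blocks. If the outcome has $t>0$, we merge the group. If it has $t<0$, we spread the added square over all blocks of the same type, so that it enters $S$ with a small diagonal. In both cases the excess grows, and we spend the gain on increasing the $g_i$.

**Lemma 5.3:** *Suppose that a configuration is not terminal and its form is not relaxable. Then there is another configuration whose form is not relaxable, for which either*

(a) *$\sum_ig_i$ is larger by at least $\gamma n^{-9}$, or*

(b) *$\sum_ig_i$ is not smaller and $|\mathcal F|$ is smaller.*

*Proof.* The proof has three steps.

**(I) Choice of a direction.** Choose a type whose blocks have union $Z$ with $b(Z)\ge nK^{-30}$, and let $\nu$ be the number of these blocks. By (5.3) and (5.9), $\nu\ge nK^{-52}/m>s$. Fix one such block $U_0$. Denote its values of $u,\rho,\Gamma$ by $\hat u,\hat\rho,\hat\Gamma$, and put $\hat b=s\,b(U_0)$.

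For $i,j\in Z$, the definition of a type and the inequality $r_0\le\hat\rho$ give

$$\frac{u_i}{\hat u}=1+O(\gamma r_0),\qquad\frac{\rho_i}{\hat\rho},\ \frac{\Gamma_i}{\hat\Gamma}=1+O(\gamma),\qquad|w_i-w_j|=O(\gamma\hat u\hat\rho).\tag{5.12}$$

Define $\delta,\phi>0$ and linear functions $\xi_V$ by

$$\delta=\varepsilon\hat b\hat u\hat\rho,\qquad\phi^2=\frac{32}{\hat b^2\hat\Gamma},\qquad\xi_V=\phi\sum_{i\in V}b_i(x_i-w_i\lambda)\quad(V\subseteq Z).$$

By (5.4),

$$\delta\phi^2\hat b\hat u(1+\hat\rho)=O(\varepsilon),\qquad\delta\phi=O(\varepsilon).\tag{5.13}$$

Every union $A$ of $s$ blocks in $Z$ has $\hat b/2\le b(A)\le2\hat b$. By (5.3), (5.9), (5.11), and (5.13), it also satisfies

$$\|\delta\xi_A^2\|=O(K^{122}\hat b/\hat u)=O(smK^{174})\le n.\tag{5.14}$$

Put $\pi_1=s/\nu$ and $\pi_2=s(s-1)/(\nu(\nu-1))$. Then $\pi_2\le\pi_1^2$ and $\hat b/2\le\pi_1b(Z)\le2\hat b$. The average of $\xi_A^2$ over all choices of $A$ is

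$$\Xi=\pi_2\xi_Z^2+(\pi_1-\pi_2)\sum_U\xi_U^2,\tag{5.15}$$

where $U$ runs over the blocks in $Z$. As in greedy vector balancing, we fix a choice of $A$ with

$$\langle E,\xi_A^2-\Xi\rangle\le0.\tag{5.16}$$

Let $h>0$ be the largest number such that $h\le\delta n^{-9}$ and

$$h(\pi_1-\pi_2)\phi^2b(U)^2\le t_U\quad\text{for every nonsingleton block }U\subseteq Z.\tag{5.17}$$

We check that $Q-t\xi_A^2\in\mathcal D$ for $t\in[-h,\delta]$. Put $v=\sum_{i\in A}b_iw_i/b(A)$. For $0\le t\le\delta$, identity (5.7) gives

$$-t\xi_A^2=\sum_{i\in A}\alpha_i\omega_i(x_i-v\lambda)^2+t\phi^2b(A)^2L_A,\qquad\alpha_i=-t\phi^2b(A)u_i.\tag{5.18}$$

Here $|\alpha_i|(1+\rho_i)=O(\varepsilon)$ by (5.13). So the $\omega_i$ stay positive, and we have a block form with blocks of size at most $sm$. For $-h\le t<0$, the term $-t\xi_A^2$ is positive semidefinite with norm at most $n^{-8}$, and we include it in $S$. In both cases Lemma 3.2(a) applies with (5.10), because $\sigma\sqrt{smn}\le\sqrt s\,K^{-66}$.

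Lemma 4.2 now gives a boundary point $(t,q)$ and a nonrelaxable form

$$Q'=Q+p\lambda^2+2q\lambda\xi_A-t\xi_A^2,$$

with $p$ as in (4.4). We construct a configuration for $Q'$.

The term $2q\lambda\xi_A$ is the sum of the second terms of (5.5), with $\beta_i=q\phi$ for $i\in A$ and $\beta_i=0$ otherwise. By (5.13),

$$|\beta_i|=O(\varepsilon),\qquad\sum_i\beta_i^2b_iu_i(1+\rho_i)=O(\varepsilon q^2/\delta).\tag{5.19}$$

**(II) The case $t\ge0$.** Here $t=\delta$ or $|q|=10\delta$. Use (5.18) and apply Lemma 5.1 to each $i\in A$. Its hypothesis on $v$ follows from (5.4) and (5.12). All $b_i$ with $i\in A$ are multiplied by the same factor, so no $L_V$ changes. If $t>0$, insert $A$ into $\mathcal F$ with the coefficient given in (5.18).

By (5.12) we have $\Gamma_i-(v-w_i)^2\ge\hat\Gamma/2$. Hence the first terms of (5.6) sum to at least $t\phi^2b(A)^2\hat\Gamma/2\ge4t$. The error terms sum to $O(\varepsilon)(t+q^2/\delta)$. Since $p\ge q^2/(10\delta)-2t$ and $\varepsilon$ is small, the excess increases by at least

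$$t+\frac{q^2}{20\delta}\ge\delta.\tag{5.20}$$

As $\alpha_i$ is proportional to $u_i$, the new ratios $u_i$ on $A$ still agree within a factor $1+O(\gamma r_0)$. Make them all equal to their maximum by decreasing the $\omega_i$, and add the amounts removed to the $\mu_i$. This does not change the form. Then replace every $g_i$, $i\in A$, by $\gamma+\max_{j\in A}g_j$.

Since $W_i=b_i(u_i+r_iu_i+r_iu_i^3)$, these two operations increase $\sum_iW_i$ by $O(\gamma\hat b\hat u\hat\rho)=O(\gamma\delta/\varepsilon)$. For small $\gamma$ this is covered by (5.20). Thus (C1) and (C2) hold. Condition (C3) holds for $A$ because $A$ is a union of $s$ old blocks. Condition (C4) follows from (5.11) and the fact that no $\omega_i$ increased. The forms $S$ and $E$ are unchanged. We have a configuration satisfying (a).

**(III) The case $t<0$.** Put $\tau=-t\le h$. Let $\theta=h/\delta$ if $\tau=h$. Otherwise $|q|=10\delta$, and we let $\theta=1$. In either case $\tau\le\theta\delta$.

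Following (5.15), add $\tau\pi_2\xi_Z^2$ to $S$ and $\tau(\xi_A^2-\Xi)$ to $E$. Expand each remaining term $\tau(\pi_1-\pi_2)\xi_U^2$ by (5.7). By (5.17), no $t_U$ becomes negative. Delete from $\mathcal F$ every $U$ whose coefficient becomes zero.

For $i$ in an old block $U\subseteq Z$, the remaining change has the form (5.5) with $v=w_i$ and

$$0\le\alpha_i=\tau(\pi_1-\pi_2)\phi^2b(U)u_i=O\Bigl(\frac{\varepsilon\theta\pi_1}{s(1+\hat\rho)}\Bigr).\tag{5.21}$$

The factors multiplying $b_i$ and $\omega_i$ are constant on each old block. Thus no $L_V$ changes, and (C1) is preserved. Moreover,

$$\sum_{i\in Z}\alpha_i\omega_i\Gamma_i=O\bigl(\tau\pi_1\phi^2\hat\Gamma\,\nu(\hat b/s)^2\bigr)=O(\tau/s).$$

We have $p\ge q^2/(10\delta)+3\tau/4$. By Lemma 5.1 and (5.19), the excess increases by at least

$$\frac\tau2+\frac{q^2}{20\delta}\ge\frac{\theta\delta}2.$$

Now increase $g_i$ by $\gamma\theta\pi_1$ for every $i\in Z$. This increases $\sum_iW_i$ by $O(\gamma\theta\pi_1b(Z)\hat u\hat\rho)=O(\gamma\theta\delta/\varepsilon)$, so (C2) holds for small $\gamma$. Conditions (C1) and (C3) persist. For large $s$, (5.21) gives $\alpha_i\le\gamma\theta\pi_1/100$. Together with (5.11), this proves (C4).

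For (C5), note that $\hat u/(1+\hat\rho)\le r_0^{-1/2}=O(\sqrt K)$. By (5.13), the increase of $S(0,\chi_i)$ for $i\in Z$ is

$$\tau\pi_2\phi^2b_i^2=O\Bigl(\theta\pi_1\frac{\omega_i^2\,\hat u}{b(Z)(1+\hat\rho)}\Bigr)=O\bigl(\theta\pi_1K^{32.5}/n\bigr).$$

This is at most $\gamma\theta\pi_1K^{33}/n$, as required.

For (C6), note that $\sum_ig_i$ increases by $\gamma\theta\pi_1|Z|\ge\gamma\theta$. By (5.14) and (5.16), $\|E\|^2$ increases by at most

$$\tau^2\|\xi_A^2-\Xi\|^2\le4n^2(\tau/\delta)^2\le4\theta n^{-7}\le\gamma\theta n^{-6}.$$

We therefore have a configuration. If $\tau=h<\delta n^{-9}$, then (5.17) is tight for some $U$, which has been deleted, and (b) holds. Otherwise $\theta\ge n^{-9}$, and (a) holds. □

**Theorem 5.4 (Relaxability):** *There are absolute constants $K_0$ and $C_0$ such that, if $K\ge K_0$ and $n\ge K^{C_0}$, then every form (5.1) satisfying (5.2) is relaxable.*

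*Proof.* Take $C_0=200+92(\log s)/\gamma$, so that (5.3) holds. The form $Q_0$ has a configuration with

$$b_i=\omega_iu_i,\qquad a=\kappa+\sum_i\omega_iu_i^2,\qquad g_i=0,\qquad\mathcal F=\emptyset,\qquad S=E=0.$$

Indeed, its excess is at least $\kappa-20nr_0\ge n/(2K)$.

Suppose that $Q_0\notin\mathcal R$. By Lemma 5.2, a configuration with a nonrelaxable form is never terminal, so Lemma 5.3 can be applied indefinitely. Outcome (a) occurs only finitely often, because $\sum_ig_i\le92n\log K$. After that, $|\mathcal F|$ decreases at every step, which is impossible. □

## 6. A Lower Bound on the Proximity Distance

### 6.1. A smooth function with a narrow valley

Let $R$ be a sufficiently large integer and let $n\ge(4R^5)^{C_0}$. Put $T=e^{3R}$. Define $z\in\mathbb{R}^n$ by $z_i=1$ for odd $i$ and $z_i=1+1/(2R)$ for even $i$, and put $X=[z,z+2T\mathbf 1]_{\mathbb R}$.

Choose a smooth even function $\psi$ on $\mathbb R$ with $\psi(0)=0$, such that $\psi''$ is supported in $[-R^{-2},R^{-2}]$, has integral $2$, and satisfies $0\le\psi''\le2R^2$. Then $\psi(t)\ge\max\{0,|t|-R^{-2}\}$. For $\lambda>0$ and $x$ near $X$ define

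$$\Psi(\lambda,x)=R^3\sum_i\lambda\,\psi(x_i/\lambda-z_i)+\sum_ix_i\log x_i+n\lambda(\log\lambda-8R).$$

As a function of $\lambda$, it is strictly convex, decreases near $0$, and tends to $+\infty$ as $\lambda\to\infty$. Put $F_0(x)=\min_{\lambda>0}\Psi(\lambda,x)$.

**Lemma 6.1:** *The function $F_0$ has the following properties.*

(a) *$F_0(z)\le-3$ and $F_0(Tz)\le-nT$.*

(b) *$F_0(z+nd)\ge0$ whenever $d\in\mathbb{Z}^n$, $0<\|d\|_\infty\le R$, and $z+nd\in X$.*

(c) *$F_0(x)\ge-17Rn\|x\|_\infty$ for all $x\in X$.*

*Proof.* Since $1\le z_i\le3/2$, we have $\Psi(1,z)\le n(1-8R)$ and $\Psi(T,Tz)\le nT(\frac52\log T+1-8R)$. This proves (a).

For $x\in X$ we have

$$\Psi(\lambda,x)\ge R^3\sum_i\max\{0,\ |x_i-\lambda z_i|-\lambda R^{-2}\}+n\lambda(\log\lambda-8R).\tag{6.1}$$

For (b), let $x=z+nd$, so that $d\ge0$. Some $x_i$ is at least $n+1$. If $\lambda\le2$, then (6.1) gives $\Psi\ge R^3(n-4)-17Rn\ge0$.

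Suppose that $\lambda\ge2$, and put $e_i=x_i-\lambda z_i=nd_i-(\lambda-1)z_i$. Consider an odd $i<n$.

- If $d_{i+1}\le d_i$, then $e_i-e_{i+1}\ge(\lambda-1)/(2R)$.
- Otherwise $d_{i+1}\ge(1+1/R)d_i$, and $e_{i+1}-(1+1/R)e_i\ge(\lambda-1)/(2R)$.

In both cases $|e_i|+|e_{i+1}|\ge\lambda/(8R)$. There are at least $n/3$ such pairs, so $\Psi\ge n\lambda(R^2/24-9R)\ge0$.

For (c), put $Y=\|x\|_\infty\ge1$. If $\lambda\ge2Y$, then $|x_i-\lambda z_i|\ge\lambda/2$ for all $i$, and (6.1) gives $\Psi\ge0$. If $\lambda\le2Y$, then $\Psi\ge-n-16RnY\ge-17RnY$. □

**Lemma 6.2:** *There is a function $F$, smooth on $X$, such that $|F(x)-F_0(x)|\le1$ and $\nabla^2F(x)\in\mathcal G_0$ for all $x\in X$.*

*Proof.* At a point $(\lambda^0,x^0)$ put $u_i=x_i^0/\lambda^0$. The Hessian of $\Psi$ there is the form

$$\frac1{\lambda^0}\Bigl(n\lambda^2+R^3\sum_i\psi''(u_i-z_i)(x_i-u_i\lambda)^2+\sum_i\frac{x_i^2}{u_i}\Bigr).$$

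Let $I$ be the set of indices with $\psi''(u_i-z_i)>0$. For these indices $0<u_i\le2$. After multiplication by $\lambda^0/(2R^5)$, the Hessian satisfies (5.1) and (5.2) with $K=4R^5$. By Theorem 5.4 it is relaxable.

Choose a compact interval $J\subset(0,\infty)$ whose interior contains the minimizer of $\Psi(\cdot,x)$ for every $x\in X$. At the endpoints of $J$, the difference $\Psi(\cdot,x)-F_0(x)$ has a positive lower bound independent of $x$. By Theorem 4.1 there is a smooth $\tilde\Psi$ on $J\times X$, with Hessians in $\mathcal G$, whose uniform distance from $\Psi$ is less than $1$ and less than half of this bound.

For each $x\in X$, the strictly convex function $\tilde\Psi(\cdot,x)$ then has its minimizer in the interior of $J$. By the implicit function theorem, $F(x)=\min_{\lambda\in J}\tilde\Psi(\lambda,x)$ is smooth on $X$. Its Hessian is $(\nabla^2\tilde\Psi)^\flat$ at the minimizer, which belongs to $\mathcal G_0$. □

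### 6.2. The main theorem

**Theorem 6.3 (Proximity Lower Bound):** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is $k_0(n)$ such that, for every integer $k\ge k_0(n)$, some discrete 2-convex function $f:\mathbb{Z}^n\to\mathbb{R}\cup\{+\infty\}$ satisfies the following.*

(a) *$\mathrm{dom}(f)$ is a finite box $[0,M\mathbf 1]_{\mathbb Z}$.*

(b) *$f(0)<f(kd)$ for every $d\in\mathbb{Z}^n$ with $0<\|d\|_\infty\le n^c$.*

(c) *Every minimizer $x^*$ of $f$ has $\|x^*\|_\infty\ge2^{n^c}k$.*

*Proof.* Put $c=1/(6C_0)$ and $R=\lceil n^c\rceil$. For large $n$, the assumptions of Section 6.1 hold. Take $F$ from Lemma 6.2. Define $f(x)=F(z+\frac nkx)$ when $z+\frac nkx\in X$, and $f(x)=+\infty$ otherwise. Then (a) holds, and $f$ is discrete 2-convex for all large $k$ by Lemma 3.1.

By Lemma 6.1(a) and (b), we have $f(0)\le-2$ and $f(kd)\ge-1$ whenever $0<\|d\|_\infty\le R$. This proves (b).

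Since $Tz\in X$ and $F$ is continuous, Lemma 6.1(a) gives $\min f\le-nT+2$ for large $k$. If $x^*$ is a minimizer and $y=z+\frac nkx^*$, then $F_0(y)\le-nT+3$. Lemma 6.1(c) yields $\|y\|_\infty\ge T/(18R)$. Hence

$$\|x^*\|_\infty\ge\frac kn\Bigl(\frac{e^{3R}}{18R}-2\Bigr)\ge2^Rk$$

for large $n$. This proves (c). □

The origin is in particular a $k$-local minimizer of $f$, so we obtain the following.

**Corollary 6.4:** *Let $n\ge n_0$. If (1.2) holds for all $k\ge2$ and all discrete 2-convex functions on $\mathbb{Z}^n$, then $\beta(n)\ge2^{n^c}$. The same is therefore true for integrally convex functions.*

## 7. Concluding Remarks

Discrete 2-convexity by itself does not give the short proximity distances of its known subclasses. If the locally hereditary orientation is dropped from [3, Theorem 6.8], the coefficient $n$ cannot be replaced by any polynomial or quasi-polynomial. Together with the upper bound $(n+1)!/2^{n-1}$ of [6], Corollary 6.4 shows that the best coefficient valid for all $k$ is $2^{n^{\Theta(1)}}$. This holds both for discrete 2-convex functions and for integrally convex functions.

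Two questions are not settled here. First, our constant $c$ is very small, and we do not know whether the lower bound can be raised to $2^{\Omega(n)}$. Second, $k_0(n)$ comes from compactness arguments, and we have no estimate for it. Thus Theorem 6.3 says nothing about a fixed scaling unit such as $k=2$.
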